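# Pseudomonotone variational inequalities and Bregman relatively asymptotically nonexpansive mappings: strong convergence without asymptotic regularity, and the optimal fixed-point residual in $\ell^p$, $p\ge2$

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a Halpern-type projection method for a variational inequality coupled with the fixed-point problems of at most countably many Bregman relatively asymptotically nonexpansive mappings in a uniformly convex and smooth Banach space. We assume that a common solution exists, that the operator is hemicontinuous and pseudomonotone near the feasible set, and that majorants tending to zero are known for the asymptotic constants $\theta_j$. The method then converges strongly, without uniform continuity, summability of the constants or asymptotic regularity. Examples show that asymptotic regularity cannot be deleted from the corresponding theorems of Ceng, Liou and Yin. If the space is $p$-uniformly convex and a bound $R$ on the initial Bregman distance is known, the method reaches a fixed-point residual $O((R/n)^{1/p})$ with at most $4nN(4n)$ evaluations of a mapping, where $N(n)$ is the index from which $\theta_j\le1/n$. For one mapping on $\ell^p$, $p\ge2$, and every nonincreasing null sequence $\{\theta_j\}$, no deterministic or randomized method improves this worst-case residual by more than a factor depending only on $p$.

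**Keywords:** pseudomonotone variational inequality; asymptotically nonexpansive mapping; Bregman projection; Halpern iteration; oracle complexity

**Mathematics Subject Classification:** 47H09, 47H10, 47J20, 47J25, 65Y20

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$. A mapping $T:C\to C$ is asymptotically nonexpansive [5] if the Lipschitz constants of its iterates $T^j$ are at most $1+\theta_j$, where $\theta_j\to0$. In the Bregman relative version, the norm is replaced by a Bregman distance $D$ and only distances to fixed points are controlled:
$$D(z,T^jx)\le(1+\theta_j)D(z,x),\qquad z\in\mathrm{Fix}(T),\ x\in C,\ j\ge1.\tag{1.1}$$
For an operator $F$ with values in $E^*$, let $\mathrm{VI}(C,F)$ be the set of $z\in C$ such that $\langle Fz,x-z\rangle\ge0$ for all $x\in C$. We seek a point of $\mathrm{VI}(C,F)$ that is fixed by a family of mappings satisfying (1.1).

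Korpelevich's extragradient method [10] was carried over to Banach spaces in [7] and combined with Bregman fixed-point constraints in, for example, [8]. Ceng, Liou and Yin [3] admitted one mapping $T$ satisfying (1.1), together with finitely many relatively nonexpansive mappings. Their strongly convergent scheme has the following form, in the notation of Section 2.

**Algorithm 1.1** ([3, Algorithm 3.7]). Obtain $w_n$ from $x_n$ by a Mann step for one of the relatively nonexpansive mappings. Obtain $z_n$ by projecting $w_n$ onto a cut of $C$ found by a line search for $F$. Then set
$$Jv_n=\beta_nJw_n+(1-\beta_n)JT^nz_n,\qquad x_{n+1}=\Pi_CJ^{-1}(\alpha_nJu+(1-\alpha_n)Jv_n).$$

Their Theorem 3.8 gives strong convergence under these hypotheses:

1. $E$ is $p$-uniformly convex and uniformly smooth.
2. All the mappings and the pseudomonotone operator $F:E\to E^*$ are uniformly continuous.
3. $\|F\cdot\|$ is weakly sequentially lower semicontinuous on $C$.
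4. $\sum_n\theta_n<\infty$ and $\theta_n/\alpha_n\to0$.
5. $T^nz_n-T^{n+1}z_n\to0$.

Their Theorem 3.6 gives weak convergence of a second scheme. It also assumes a condition of type 5, and it needs a weakly sequentially continuous duality mapping. Condition 5 concerns the computed sequence rather than the data, and neither theorem gives a rate.

Hybrid methods for related classes of mappings appear in [9, 14, 19]. They commonly assume asymptotic regularity or uniformly Lipschitzian iterates. Uba [17] recently treated countable families of quasi-nonexpansive type together with continuous monotone operators, and Díaz Millán [4] gave best-iterate estimates for monotone problems in Hilbert spaces. Optimal residual bounds are known for nonexpansive and Lipschitz mappings [2, 11, 13]. We know of no such bound for the class (1.1).

This paper has three results.

- **Strong convergence (Theorem 3.5).** A new scheme converges strongly in every uniformly convex and smooth space, for hemicontinuous pseudomonotone $F$ and countably many mappings. Hypotheses 2–5 are dropped. The constants may tend to zero arbitrarily slowly, provided a null majorant is known. A new scheme is needed, since both algorithms of [3] fail in the plane without condition 5 (Section 4).
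- **A rate (Theorem 3.6).** In $p$-uniformly convex spaces, given a bound on the initial distance, the same scheme has an explicit best-iterate residual bound in terms of the number of evaluations of each mapping.
- **Optimality (Theorem 3.9).** For one mapping on $\ell^p$, $p\ge2$, this bound is optimal for every nonincreasing null sequence $\{\theta_j\}$. This holds even against randomized methods and for uniformly Lipschitzian mappings.

Several ingredients are classical. The anchor is Halpern's [6], and half-spaces with a tolerance for the asymptotic constants go back to Kim and Xu [9]. Our search for $F$ uses normalized mirror descent steps [12], and one cut uses Tseng's forward-backward-forward direction [16]. Perturbing the test point in Minty's inequality is an idea found in [18] and [3, Lemma 3.4]. The lower bound combines the hidden-coordinate technique originating in [12] with the Lipschitz retraction of Benyamini and Sternfeld [1].

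## 2. Preliminaries

Throughout, $E$ is uniformly convex and smooth, $p>1$ and $1/p+1/q=1$. Let $J$ be the derivative of $f=\|\cdot\|^p/p$. It is a bijection of $E$ onto $E^*$, and $\|Jx\|=\|x\|^{p-1}$. We write $J_2$ for the derivative of $\|\cdot\|^2/2$. The Bregman distance is
$$D(x,y)=f(x)-f(y)-\langle Jy,x-y\rangle=\frac{\|x\|^p}p+\frac{\|y\|^p}q-\langle Jy,x\rangle .$$
It is convex and continuous in $x$, and $D(\cdot,y)-D(\cdot,y')$ is affine. Young's inequality gives $D(x,y)\le2(\|x\|^p+\|y\|^p)$. Direct expansion gives
$$D(x,y)+D(y,z)-D(x,z)=\langle Jz-Jy,x-y\rangle,\tag{2.1}$$
and, if $Js=\alpha Ju+(1-\alpha)Jz$,
$$D(x,s)=\alpha[D(x,u)-D(s,u)]+(1-\alpha)[D(x,z)-D(s,z)].\tag{2.2}$$

For a nonempty closed convex set $K$, the Bregman projection $\Pi_Kx$ is the unique minimizer of $D(\cdot,x)$ on $K$. Its optimality condition and (2.1) give, for $y\in K$,
$$\langle Jx-J\Pi_Kx,y-\Pi_Kx\rangle\le0,\qquad D(y,\Pi_Kx)+D(\Pi_Kx,x)\le D(y,x).\tag{2.3}$$
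If $E$ is $p$-uniformly convex, $p\ge2$, there is $\tau\in(0,1/p]$ such that (see [20])
$$\tau\|x-y\|^p\le D(x,y),\qquad x,y\in E.\tag{2.4}$$

**Lemma 2.1.** *Suppose that $\{D(a_n,b_n)\}$ and one of $\{a_n\}$, $\{b_n\}$ are bounded. Then both sequences are bounded. If moreover $D(a_n,b_n)\to0$, then $a_n-b_n\to0$.*

*Proof.* The first assertion follows from $D(a,b)\ge\|a\|^p/p+\|b\|^p/q-\|a\|\|b\|^{p-1}$. For the second, $D(a,b)\ge f(a)+f(b)-2f(\frac{a+b}2)$, and $f$ is uniformly convex on bounded sets [20]. □

Let $\widehat{\mathrm{Fix}}(T)$ be the set of weak limits of sequences $\{x_n\}\subset C$ with $x_n-Tx_n\to0$. As in [3], $T:C\to C$ is *Bregman relatively asymptotically nonexpansive* with constants $\theta_j\ge0$, $\theta_j\to0$, if $\widehat{\mathrm{Fix}}(T)=\mathrm{Fix}(T)\ne\emptyset$ and (1.1) holds.

**Lemma 2.2.** *For such a mapping, $\mathrm{Fix}(T)$ is closed and convex.*

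*Proof.* A limit of fixed points belongs to $\widehat{\mathrm{Fix}}(T)$, so $\mathrm{Fix}(T)$ is closed. Let $z=tz_1+(1-t)z_2$ with $z_1,z_2\in\mathrm{Fix}(T)$ and $t\in[0,1]$. Since $D(\cdot,T^jz)-D(\cdot,z)$ is affine,
$$D(z,T^jz)\le\theta_j[tD(z_1,z)+(1-t)D(z_2,z)]\to0 .$$
Thus $T^jz\to z$ and $T^jz-T(T^jz)\to0$, so $z\in\widehat{\mathrm{Fix}}(T)$. □

Let $U\supset C$ be open and convex. An operator $F:U\to E^*$ is *hemicontinuous* if $t\mapsto\langle F(y+te),w\rangle$ is continuous where defined, for all $y\in U$ and $e,w\in E$. It is *pseudomonotone* if $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$ for $x,y\in U$. Equivalently,
$$\langle Fy,x-y\rangle>0\ \Longrightarrow\ \langle Fx,x-y\rangle>0.\tag{2.5}$$
For such $F$ we have Minty's characterization
$$\mathrm{VI}(C,F)=\{z\in C:\langle Fy,z-y\rangle\le0\ \ \forall y\in C\}.\tag{2.6}$$
One inclusion is pseudomonotonicity. For the other, take $y=z+t(x-z)$ and let $t\downarrow0$. We put $\widehat Fx=Fx/\|Fx\|$ if $Fx\ne0$, and $\widehat Fx=0$ otherwise.

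**Lemma 2.3** ([21]). *Let $\Phi_n\ge0$ satisfy $\Phi_{n+1}\le(1-\alpha_n)\Phi_n+\alpha_n\gamma_n$ for large $n$, where $\alpha_n\in[0,1]$, $\sum_n\alpha_n=\infty$ and $\limsup_n\gamma_n\le0$. Then $\Phi_n\to0$.*

**Lemma 2.4** ([1]). *In every infinite-dimensional normed space there is a Lipschitz retraction of the closed unit ball onto the unit sphere.*

## 3. Main results

Let $I=\{1,\dots,r\}$ or $I=\mathbb N$. We assume:

**(C1)** For $i\in I$, the mapping $T_i:C\to C$ is Bregman relatively asymptotically nonexpansive with constants $\{\theta_{i,j}\}_{j\ge1}$.

**(C2)** $F$ is hemicontinuous and pseudomonotone on an open convex set $U\supset C$.

**(C3)** $\Omega:=\mathrm{VI}(C,F)\cap\bigcap_{i\in I}\mathrm{Fix}(T_i)\ne\emptyset$.

By Lemma 2.2 and (2.6), $\Omega$ is closed and convex. Fix $u\in E$ and put $\hat u=\Pi_\Omega u$. For $n\ge1$ define
$$N_i(n)=\min\{m\ge1:\theta_{i,j}\le1/n\ \ \forall j\ge m\},\qquad W_i(n)=nN_i(n).$$
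Let $I_n=I$ if $I$ is finite, and $I_n=\{1,\dots,n\}$ otherwise.

Choose $\lambda>0$, positive integers $\nu_n\to\infty$, and $\{\alpha_n\}\subset(0,1)$ with $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. Choose exponents $m_{i,n}\ge1$ and tolerances $\varepsilon_n$ by one of two rules.

**(A)** $\varepsilon_n=\eta_n(1+\|x_n\|^p)$, where $0<\eta_n\to0$ and $\max_{i\in I_n}(\theta_{i,m_{i,n}}+\theta_{i,m_{i,n}+1})=o(\eta_n)$.

**(B)** $x_1=u\in C$, $\alpha_n=1/(n+1)$, $m_{i,n}=N_i(n)$ and $\varepsilon_n=R/n$, where $R>0$ and $R\ge D(\hat u,u)$.

Rule (A) can always be met, for instance by $m_{i,n}=N_i(n)$ and $\eta_n=n^{-1/2}$. Under the hypotheses of [3, Theorem 3.8], it is met by $m_{i,n}=n$ and $\eta_n=\alpha_n+\alpha_{n+1}$.

**Algorithm 3.1.** *Start from $x_1\in C$.*

*Step 1.* Put $d_0=0$. For $0\le j<\nu_n$ compute
$$g_j=\widehat F(x_n+d_j),\qquad d_{j+1}=\Pi_{C-x_n}J^{-1}(Jd_j-g_j/\nu_n).$$
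Let $t_n=x_n+d_j$ for an index $j<\nu_n$ maximizing $\langle g_j,-d_j\rangle$.

*Step 2.* Compute
$$y_n=\operatorname*{argmin}_{y\in C}\{\lambda\langle Fx_n,y\rangle+\tfrac12\|y-x_n\|^2\},\qquad \xi_n=Fy_n-Fx_n+\lambda^{-1}J_2(x_n-y_n).$$

*Step 3.* Form the closed convex sets
$$C_n=\{x\in C:\langle Ft_n,x-t_n\rangle\le0,\ \langle\xi_n,x-y_n\rangle\le0\},$$
$$Q_n=\{x\in C:D(x,T_i^jx_n)\le D(x,x_n)+\varepsilon_n\ \text{ for } i\in I_n,\ j\in\{m_{i,n},m_{i,n}+1\}\}.$$
Put $z_n=\Pi_{C_n\cap Q_n}x_n$, or $z_n=x_n$ if $C_n\cap Q_n=\emptyset$.

*Step 4.* Compute $s_n=J^{-1}(\alpha_nJu+(1-\alpha_n)Jz_n)$ and $x_{n+1}=\Pi_Cs_n$. Increase $n$ by one and repeat.

The two consecutive powers in $Q_n$ replace asymptotic regularity. Step 1 replaces the continuity assumptions on $F$, and $\nu_n$ may grow arbitrarily slowly. Step 2 is needed only for the residual of the variational inequality in Theorem 3.6.

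**Lemma 3.2.** *Let $y,v_k\in C$, $v_k\rightharpoonup\bar x$ and $\langle Fy,\bar x-y\rangle>0$. Then $\liminf_k\langle\widehat Fv_k,v_k-y\rangle>0$.*

*Proof.* Put $b_k=\langle\widehat Fv_k,v_k-y\rangle$ and let $e\in E$. By hemicontinuity there is $t>0$ such that $y+te\in U$ and $\langle F(y+te),\bar x-y-te\rangle>0$. For large $k$ the same inequality holds with $v_k$ in place of $\bar x$. Then (2.5) gives $Fv_k\ne0$ and
$$t\langle\widehat Fv_k,e\rangle<b_k .$$
Taking $e=0$ shows that $b_k>0$ and $\|\widehat Fv_k\|=1$ for all $k$ beyond some $k_0$. Taking $\pm e$ shows that the functionals $\widehat Fv_k/b_k$, $k\ge k_0$, are pointwise bounded. By the uniform boundedness principle, their norms $1/b_k$ are bounded. □

**Lemma 3.3.** *Put $\chi_n=\langle\widehat Ft_n,x_n-t_n\rangle$. If $x_{n_k}\rightharpoonup\bar x$ and $\chi_{n_k}\to0$, then $\bar x\in\mathrm{VI}(C,F)$.*

*Proof.* Consider Step 1 of iteration $n$, and write $K=C-x_n$ and $\nu=\nu_n$. Since $d_0=0$, we have $\chi_n\ge0$. Since $0\in K$, (2.3) gives $\|\Pi_Kv\|\le\|v\|$ for every $v$. Hence $\|Jd_{j+1}\|\le\|Jd_j\|+1/\nu$, and $\|d_j\|\le1$ for $j\le\nu$. By (2.1) and (2.3), for $w\in K$,
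$$D(w,d_{j+1})+D(d_{j+1},d_j)-D(w,d_j)\le\nu^{-1}\langle g_j,w-d_{j+1}\rangle.\tag{3.1}$$
The choice $w=d_j$ gives $D(d_{j+1},d_j)\le2/\nu$. By Lemma 2.1, $\omega_n:=\max_{j<\nu}\|d_{j+1}-d_j\|\to0$ as $n\to\infty$.

Summing (3.1), we obtain for $1\le l\le\nu$
$$\frac{\|d_l\|^p}q-\langle Jd_l,w\rangle=D(w,d_l)-D(w,0)\le\frac1\nu\sum_{j<l}\langle g_j,w-d_j\rangle+\omega_n.\tag{3.2}$$
With $w=0$, this gives
$$\max_{l\le\nu}\|d_l\|^p\le q(\chi_n+\omega_n).\tag{3.3}$$
Now let $y\in C$. With $w=y-x_n$ and $l=\nu$, (3.2) yields an index $j<\nu$ such that
$$\langle g_j,x_n+d_j-y\rangle\le\|d_\nu\|^{p-1}\|y-x_n\|+\omega_n.\tag{3.4}$$

Let $v_k$ be the point $x_n+d_j$ so obtained for $n=n_k$. By (3.3) and (3.4), $v_k\rightharpoonup\bar x$ and $\limsup_k\langle\widehat Fv_k,v_k-y\rangle\le0$. Lemma 3.2 forces $\langle Fy,\bar x-y\rangle\le0$. Since $\bar x\in C$ and $y$ is arbitrary, (2.6) applies. □

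**Lemma 3.4.** *Put $\Phi_n=D(\hat u,x_n)$ and $\Delta_n=D(z_n,x_n)+D(s_n,z_n)$. There is $n_0$ such that, for $n\ge n_0$, we have $\hat u\in C_n\cap Q_n$ and*
$$\Phi_{n+1}\le(1-\alpha_n)(\Phi_n-\Delta_n)+\alpha_n[D(\hat u,u)-D(s_n,u)].\tag{3.5}$$
*The sequence $\{x_n\}$ is bounded and $\varepsilon_n\to0$. Under (B), one may take $n_0=1$, and $\Phi_n\le R$ for all $n$.*

*Proof.* The optimality condition for $y_n$ reads
$$\langle\xi_n,x-y_n\rangle\le\langle Fy_n,x-y_n\rangle,\qquad x\in C.\tag{3.6}$$
Together with (2.6), it gives $\hat u\in C_n$ for every $n$.

Whenever also $\hat u\in Q_n$, (2.3) gives $D(\hat u,z_n)\le\Phi_n-D(z_n,x_n)$ and $\Phi_{n+1}\le D(\hat u,s_n)$. Then (2.2) yields (3.5), and in particular $\Phi_{n+1}\le\max\{\Phi_n,D(\hat u,u)\}$.

By (1.1), $\hat u\in Q_n$ as soon as $\theta_{i,j}\Phi_n\le\varepsilon_n$ for all the pairs $(i,j)$ occurring in $Q_n$. Under (A) this holds for large $n$, because $\Phi_n\le2(1+\|\hat u\|^p)(1+\|x_n\|^p)$. Under (B) it holds whenever $\Phi_n\le R$, and hence for all $n$ by induction. In either case $\{\Phi_n\}$ is bounded. So $\{x_n\}$ is bounded by Lemma 2.1, and $\varepsilon_n\to0$. □

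**Theorem 3.5.** *Let $E$ be uniformly convex and smooth, and let (C1)–(C3) hold. Under either rule (A) or rule (B), the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to $\Pi_\Omega u$.*

*Proof.* We apply Lemma 2.3 in the manner of [15]. Inequality (3.5) says that $\Phi_{n+1}\le(1-\alpha_n)\Phi_n+\alpha_n\gamma_n$, where
$$\gamma_n=D(\hat u,u)-D(s_n,u)-\frac{1-\alpha_n}{\alpha_n}\Delta_n .$$
Suppose that $\gamma_n\ge c>0$ along a subsequence. All limits below are taken along it, and we may assume that $x_n\rightharpoonup\bar x$. We have
$$\Delta_n\le\frac{\alpha_n}{1-\alpha_n}D(\hat u,u)\to0 .$$
By Lemma 2.1, $z_n-x_n\to0$ and $s_n-z_n\to0$.

Since $z_n\in C_n$,
$$0\le\chi_n\le\langle\widehat Ft_n,x_n-z_n\rangle\le\|x_n-z_n\|\to0 .$$
Lemma 3.3 gives $\bar x\in\mathrm{VI}(C,F)$.

Fix $i\in I$ and put $w_n=T_i^{m_{i,n}}x_n$. For large $n$, membership of $z_n$ in $Q_n$ gives
$$\max\{D(z_n,w_n),D(z_n,T_iw_n)\}\le D(z_n,x_n)+\varepsilon_n.\tag{3.7}$$
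The right side tends to zero, so $w_n\rightharpoonup\bar x$ and $w_n-T_iw_n\to0$. Thus $\bar x\in\widehat{\mathrm{Fix}}(T_i)=\mathrm{Fix}(T_i)$.

We have shown that $\bar x\in\Omega$. As $s_n\rightharpoonup\bar x$,
$$\liminf D(s_n,u)\ge D(\bar x,u)\ge D(\hat u,u),$$
which contradicts $\gamma_n\ge c$. Therefore $\limsup_n\gamma_n\le0$ for the whole sequence. Lemmas 2.3 and 2.1 give $x_n\to\hat u$. □

We turn to the rate. Computing a power $T^jx$ counts as $j$ evaluations of $T$.

**Theorem 3.6.** *Let $E$ be smooth and $p$-uniformly convex, let (C1)–(C3) hold, and use rule (B). For $n\ge1$, let $k\in\{n,\dots,2n-1\}$ minimize $D(z_k,x_k)$, and put*
$$\delta_n=\Big(\frac{3R}{\tau n}\Big)^{1/p}.$$

*(i) The first $2n-1$ iterations use at most $W_i(4n)$ evaluations of $T_i$.*

*(ii) For $i\in I_n$, the computed point $w=T_i^{m_{i,k}}x_k$ satisfies*
$$\|w-x_k\|\le2\delta_n,\qquad\|w-T_iw\|\le2\delta_n .$$
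*If $T_i$ is $L_i$-Lipschitz, then also $\|x_k-T_ix_k\|\le2(1+L_i)\delta_n$.*

*(iii) If $F$ is $L$-Lipschitz on $C$ and $\lambda L\le1/2$, then $\|x_k-y_k\|\le3\delta_n$ and*
$$\langle Fy_k,x-y_k\rangle\ge-\frac{9\delta_n}{2\lambda}\|x-y_k\|,\qquad x\in C .$$

*Proof.* (i) Iteration $l<2n$ uses at most $N_i(l)+1\le2N_i(4n)$ evaluations of $T_i$.

(ii) Multiplying (3.5) at index $l$ by $l+1$ gives
$$l\Delta_l\le l\Phi_l-(l+1)\Phi_{l+1}+R .$$
Sum over $n\le l<2n$ and use $\Phi_n\le R$. This gives $\sum_l l\Delta_l\le2nR$, so $D(z_k,x_k)\le2R/n$. Since $\varepsilon_k\le R/n$, (3.7) and (2.4) show that $x_k$, $w$ and $T_iw$ all lie within $\delta_n$ of $z_k$. This proves the first two bounds. The third follows from $\|x_k-T_ix_k\|\le\|x_k-T_iw\|+L_i\|w-x_k\|$.

(iii) The Lipschitz condition gives
$$\|\xi_k\|\le\frac3{2\lambda}\|x_k-y_k\|,\qquad\langle\xi_k,x_k-y_k\rangle\ge\frac1{2\lambda}\|x_k-y_k\|^2 .$$
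Since $z_k\in C_k$, we also have $\langle\xi_k,x_k-y_k\rangle\le\|\xi_k\|\|x_k-z_k\|$. Hence $\|x_k-y_k\|\le3\delta_n$ and $\|\xi_k\|\le9\delta_n/(2\lambda)$. Now use (3.6). □

**Remark 3.7.** The index $k$ is computable and tends to infinity with $n$. The selected points therefore converge strongly to $\Pi_\Omega u$ while obeying these bounds.

Next we show that the product $nN(n)$ and the exponent $1/p$ are both unavoidable. From now on in this section, $2\le p<\infty$, $C=E=\ell^p$, $F=0$, $u=0$, and there is a single mapping. Fix a nonincreasing null sequence $\theta=\{\theta_j\}$, with associated functions $N$ and $W$, and fix $R>0$. Let $\mathcal T(\theta,R)$ be the class of Bregman relatively asymptotically nonexpansive mappings of $\ell^p$ with constants $\theta$ that have a fixed point $z$ with $D(z,0)\le R$.

A *method with $B$ evaluations* produces query points $\zeta_1,\dots,\zeta_B$ and an output $\zeta_{B+1}$. Each $\zeta_j$ is an arbitrary measurable function of a random seed and of $T\zeta_1,\dots,T\zeta_{j-1}$. The method may depend on $p$, $\theta$ and $R$.

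The hard mappings have two components. The first is a slow contraction with a hidden fixed point. The second oscillates, and so keeps the residual large, until that point has been approximately located. We identify $\ell^p$ isometrically with $\ell^p\oplus_p\ell^p$, on which $D$ is the sum of the Bregman distances of the two components.

*The oscillating component.* Extend the retraction of Lemma 2.4 by $Py=y/\|y\|$ for $\|y\|\ge1$. This gives a retraction $P$ of $\ell^p$ onto its unit sphere, with a Lipschitz constant $\Lambda$ depending only on $p$. Put $P_\rho y=\rho P(y/\rho)$ for $\rho>0$, and $P_0=0$. Then $\|P_\rho y\|=\rho$, and
$$\|P_\rho y-P_{\rho'}y'\|\le\Lambda\|y-y'\|+(1+\Lambda)|\rho-\rho'|,\tag{3.8}$$
$$\|y+P_\rho y\|\ge2\rho/\Lambda.\tag{3.9}$$
For (3.8), only the dependence on $\rho$ needs comment, and the case $\rho=0$ is immediate. If $0<\rho<\rho'$, the radial retractions of $y/\rho$ and $y/\rho'$ onto the unit ball are within $1-\rho/\rho'$ of each other. Hence
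$$\|P_\rho y-P_{\rho'}y\|\le\rho'-\rho+\rho\Lambda(1-\rho/\rho')\le(1+\Lambda)(\rho'-\rho).$$
For (3.9), note that $P_\rho$ fixes $-P_\rho y$. Therefore $2\rho=\|P_\rho y-P_\rho(-P_\rho y)\|\le\Lambda\|y+P_\rho y\|$.

*The contracting component.* Fix $n\ge1$, and put $B=W(n)$ and $\kappa=2^{-1/(pB)}$. Define $b_i>0$ by $b_{i+1}=\kappa^2b_i$ and $\sum_{i\ge1}b_i^p=R$. Put
$$\sigma_i=(1-\kappa)b_i,\qquad\psi_i(s)=\kappa\min\{b_i-\sigma_i,(s-\sigma_i)_+\}.$$
Let $\{e_k\}$ be the unit vector basis, and let $x(k)$ denote the $k$-th coordinate of $x$. For integers $k_1<k_2<\cdots$, define
$$z=\sum_{i\ge1}b_ie_{k_i},\qquad Gx=b_1e_{k_1}+\sum_{i\ge1}\psi_i(x(k_i))\,e_{k_{i+1}} .$$
Finally, with $\beta=(\tau/(2n))^{1/p}\le1$ and $h=(R/8)^{1/p}$, set
$$\rho(x)=\beta\min\{\|x-z\|,h\},\qquad T(x,y)=(Gx,\,-P_{\rho(x)}y).\tag{3.10}$$

**Lemma 3.8.** *For every choice of $\{k_i\}$, the mapping (3.10) belongs to $\mathcal T(\theta,R)$. All its iterates are Lipschitz with the constant $L_p=1+2(1+\Lambda)^2$.*

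*Proof.* Each $\psi_i$ is $\kappa$-Lipschitz, with $0\le\psi_i\le b_{i+1}=\psi_i(b_i)$. So $G$ is a $\kappa$-contraction of $\ell^p$ with fixed point $z$. We first prove that
$$D(z,Gx)\le\kappa^pD(z,x).\tag{3.11}$$
The distance $D$ is the sum over the coordinates of
$$\varphi(b,s)=(p-1)\int_s^b(b-t)|t|^{p-2}\,dt ,$$
which is nonnegative and positively homogeneous of degree $p$. It therefore suffices to prove that $\varphi(b_{i+1},\psi_i(s))\le\kappa^p\varphi(b_i,s)$ for all real $s$.

- For $s\ge b_i$, the left side vanishes.
- For $\sigma_i\le s\le b_i$, it equals $\kappa^p(p-1)\int_s^{b_i}(b_i-t)(t-\sigma_i)^{p-2}dt$. This is at most $\kappa^p\varphi(b_i,s)$ because $p\ge2$.
- For $s\le\sigma_i$, the left side is constant, while $\varphi(b_i,s)\ge\varphi(b_i,\sigma_i)$.

This proves (3.11).

The numbers $\rho_j=\rho(G^jx)$ are nonincreasing in $j$, and $P_\rho$ acts radially outside the open ball of radius $\rho$. Induction therefore gives
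$$T^j(x,y)=\big(G^jx,\ (-1)^jP_{\rho_{j-1}}P_{\rho_0}y\big),\qquad j\ge1.\tag{3.12}$$
Each $\rho_j$ is a $1$-Lipschitz function of $x$. Applying (3.8) twice yields the Lipschitz constant $L_p$.

Suppose that $(x_l,y_l)-T(x_l,y_l)\to0$. Then $x_l\to z$, because $G$ is a contraction. Hence $\rho(x_l)\to0$ and $y_l\to0$. Thus $\widehat{\mathrm{Fix}}(T)=\mathrm{Fix}(T)=\{(z,0)\}$. Also $D((z,0),0)=R/p\le R$.

It remains to verify (1.1). By (2.4) and (3.11),
$$\rho_{j-1}^p\le\frac{\tau}{2n}\|G^{j-1}x-z\|^p\le\frac1{2n}D(z,x).$$
So (3.11) and (3.12) give
$$D\big((z,0),T^j(x,y)\big)=D(z,G^jx)+\frac{\rho_{j-1}^p}q\le\Big(\kappa^{pj}+\frac1{2n}\Big)D\big((z,0),(x,y)\big).$$
If $j<N(n)$, then $\theta_j>1/n$ by monotonicity, so the factor is at most $1+\theta_j$. If $j\ge N(n)$, then $\kappa^{pj}\le2^{-1/n}\le1-1/(2n)$, so the factor is at most $1$. □

**Theorem 3.9.** *Let $2\le p<\infty$. There are constants $c_p,L_p>0$, depending only on $p$, with the following property. Let $\theta$ be a nonincreasing null sequence, $R>0$, $n\ge1$ and $\mu\in(0,1)$. For every method with at most $W(n)$ evaluations, there is $T\in\mathcal T(\theta,R)$, all of whose iterates are $L_p$-Lipschitz, such that the output $\zeta$ satisfies*
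$$\|\zeta-T\zeta\|\ge c_p(R/n)^{1/p}$$
*with probability at least $1-\mu$.*

*Proof.* We may assume that exactly $B=W(n)$ evaluations are made. By Lemma 3.8, it is enough to choose the indices $k_i$ in (3.10).

Call a point $(x,y)$ *$j$-blind* if $x(k_i)\le\sigma_i$ for all $i\ge j$. If $j\le B+1$, such a point satisfies
$$\|x-z\|^p\ge\kappa^p\sum_{i>B}b_i^p=\kappa^p\kappa^{2pB}R\ge R/8 .$$
Hence $\rho(x)=\beta h$, and $T(x,y)$ coincides with
$$T_{[j]}(x,y):=\Big(b_1e_{k_1}+\sum_{i<j}\psi_i(x(k_i))\,e_{k_{i+1}},\ -P_{\beta h}y\Big).$$
The mapping $T_{[j]}$ depends only on $k_1,\dots,k_j$.

Consider the simulated run in which the $j$-th query is answered by $T_{[j]}$. Its $j$-th point $\tilde\zeta_j=(\tilde x_j,\tilde y_j)$ depends only on the seed and on $k_1,\dots,k_{j-1}$. Suppose that $k_1,\dots,k_{i-1}$ have been chosen. Then the random vectors $\tilde x_j$ with $j\le\min\{i,B+1\}$ are determined. They take values in $\ell^p$, so their coordinates tend to zero almost surely. We can therefore choose a nonrandom $k_i$, larger than the preceding indices, such that
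$$\mathbb P\big(\tilde x_j(k_i)>\sigma_i\text{ for some }j\le\min\{i,B+1\}\big)\le2^{-i}\mu .$$
This defines the whole sequence $\{k_i\}$, and hence $T$.

With probability at least $1-\mu$, each $\tilde\zeta_j$, $j\le B+1$, is $j$-blind. On this event, induction on $j$ shows that the simulated run is the actual run on $T$. In particular, the output $\zeta=(x,y)$ has $\rho(x)=\beta h$. By (3.9),
$$\|\zeta-T\zeta\|\ge\|y+P_{\beta h}y\|\ge\frac{2\beta h}\Lambda=\frac2\Lambda\Big(\frac{\tau R}{16n}\Big)^{1/p}.$$
Take $c_p=2\Lambda^{-1}(\tau/16)^{1/p}$. □

**Corollary 3.10.** *In the setting of Theorem 3.9, let $B\ge W(4)$ and $n(B)=\max\{n:W(n)\le B\}$. Let $e(B)$ be the infimum of those $\varepsilon$ for which some method with $B$ evaluations returns, for every $T\in\mathcal T(\theta,R)$, a point with $\|\zeta-T\zeta\|\le\varepsilon$ with probability at least $1/2$. Then*
$$c_p\Big(\frac R{2n(B)}\Big)^{1/p}\le e(B)\le2\Big(\frac{24R}{\tau\,n(B)}\Big)^{1/p}.$$
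*The upper bound is achieved deterministically by Algorithm 3.1 with rule (B).*

*Proof.* For the lower bound, apply Theorem 3.9 with $\mu=1/4$ and $n=n(B)+1\le2n(B)$. For the upper bound, apply Theorem 3.6 with $n=\lfloor n(B)/4\rfloor\ge n(B)/8$, and return the point $w$ of part (ii). □

## 4. Examples

The first two examples show that the asymptotic regularity condition is essential for the algorithms of [3].

Let $p=2$, and let $C$ be the closed unit disc of $\mathbb C=\mathbb R^2$. Take $F=0$, and take the identity as the only relatively nonexpansive mapping. For a continuous function $g:[0,1]\to(0,1)$, put
$$Tx=e^{2\pi\mathrm i\,g(|x|)}x .$$
Then $T$ is uniformly continuous, $\widehat{\mathrm{Fix}}(T)=\mathrm{Fix}(T)=\{0\}$, and (1.1) holds with $\theta_j=0$. Thus $\Omega=\{0\}$, and the standing assumptions of [3] hold. In both algorithms of [3] we have $w_n=x_n$, and the line search leaves $C$ uncut.

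**Example 4.1.** Let $g(0)=g(1)=1/2$ and $g(1-1/n)=\lfloor n/2\rfloor/n$ for $n\ge2$, with linear interpolation. In Algorithm 1.1 take $u=1$, $x_1=0$, $\alpha_n=1/(n+1)$ and $\beta_n=1/2$. Then
$$x_{n+1}=\frac1{n+1}+\frac n{n+1}\cdot\frac{x_n+T^nx_n}2 .$$
Since $T^n$ fixes $1-1/n$, induction gives $x_n=1-1/n$. The sequence starts at the unique solution and converges to $1$, although $T1=-1$.

**Example 4.2.** With $\alpha_n=1/2$, Algorithm 3.1 of [3] becomes $x_{n+1}=(3x_n+T^nx_n)/4$. Put
$$a_n=\frac{3+e^{2\pi\mathrm i\,2^{-n}}}4,\qquad r_n=\prod_{j<n}|a_j| .$$
Since $\sum_n|a_n-1|<\infty$ and $0<|a_n|<1$, the numbers $r_n$ decrease strictly to some $r_\infty>0$. Define $g(r_n)=(\lfloor n/2\rfloor+2^{-n})/n$, interpolate linearly, and let $g=1/2$ on $[0,r_\infty]$. From $x_1=1$, induction gives $x_{n+1}=a_nx_n$. Hence $\{x_n\}$ converges to a nonzero point, which is not in $\Omega$.

In both examples, Theorem 3.5 shows that our Algorithm 3.1 converges to $0$.

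**Example 4.3.** Corollary 3.10 gives the following optimal residuals in $\ell^p$, $p\ge2$, for large $B$. The constants depend only on $p$ and, in the third row, on $a$.

| $\theta_j$ | order of $W(n)$ | order of $e(B)/R^{1/p}$ |
|---|---|---|
| $0$ | $n$ | $B^{-1/p}$ |
| $2^{-j}$ | $n\log n$ | $(\log B/B)^{1/p}$ |
| $j^{-a}$, $a>0$ | $n^{1+1/a}$ | $B^{-a/(p(a+1))}$ |
| $1/\log(j+1)$ | $ne^n$ | $(\log B)^{-1/p}$ |

The last row, and the third row for $a\le1$, are excluded by the summability hypothesis of [3, Theorem 3.8].

## 5. Conclusions

In uniformly convex and smooth spaces, the common-solution problem of [3] can be solved with strong convergence under (C1)–(C3), given null majorants of the asymptotic constants. The cost is an inner search of slowly growing length and a projection onto $C$ cut by finitely many half-spaces.

For one mapping on $\ell^p$, $p\ge2$, the best residual obtainable from $nN(n)$ evaluations has order exactly $(R/n)^{1/p}$, for every nonincreasing null sequence of constants. This optimality concerns the fixed-point residual and the evaluations of the mapping. We claim neither optimality for the evaluations of $F$ nor a rate for $\|x_n-\Pi_\Omega u\|$.
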